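# A Short Proof of the Optimality of the Projection-based High-dimensional Sign Test

Claude

*Autonomous unpublished manuscript*

**Abstract** This note deals with weighted-sign projection tests for a high-dimensional location under elliptical symmetry with known scatter. Chen, Zou and Li stated that the local asymptotic power is maximized by the inverse norm weight and a single projection onto the mean weighted sign. We give a short, self-contained proof for smooth weights with bounded fourth-moment ratios and projections of any rank $o(p)$, where $p$ is the dimension. The proof needs no Taylor expansion, central limit theorem or monotonicity theorem for chi-square power. Two conditions missing from the printed statement are made explicit, and counterexamples show that neither can be omitted. Both are automatic when the scatter matrix has its usual scale and the sample size is $o(p^2)$.

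**Keywords** High-dimensional location test, local power, Neyman–Pearson lemma, projection test, spatial sign

**MR(2010) Subject Classification** 62H15

## 1 Introduction

Data with more variables than observations are now routine, and they often have heavy tails. Given a sample $\mathbf X_1,\dots,\mathbf X_n$ from a $p$-variate distribution with center $\boldsymbol\mu$, a basic problem is to test

$$H_0:\boldsymbol\mu=\mathbf 0\ \longleftrightarrow\ H_1:\boldsymbol\mu\ne\mathbf 0. \tag{1.1}$$

Hotelling's statistic is unavailable for $p>n$. Two of the remedies in the literature are relevant here.

The first uses spatial signs, as in [11]. For sum-type statistics, [4] and [6] weighted each sign by a function of the radius and identified the inverse norm as the best weight through the Cauchy–Schwarz inequality; see also [5, Section 2.6.4]. The second projects the data to a low dimension. For normal data, [8] and [9] showed that one well-chosen direction is optimal, and [10] studied its estimation.

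Chen, Zou and Li [1] combined the two approaches. Their main result, Theorem 2.1, optimizes the weight, the rank and the direction jointly. Its proof, the only one we know, expands the spatial sign, bounds the remainder by eighth inverse moments and applies a multivariate central limit theorem. It then invokes monotonicity results for noncentral chi-square laws, including [7], and refers to the manuscript [9] for the last step.

In this note, an exact factorization replaces the expansion. Spherical symmetry gives the Gaussian approximation directly, and one application of the Neyman–Pearson lemma compares all ranks and directions at once. The Cauchy–Schwarz step for the weight is that of [4] and [1]. Writing a uniform direction as a normalized Gaussian vector is classical (see [3]). So is the Neyman–Pearson comparison of degrees of freedom, an idea we recall from [2].

The hypotheses printed in [1] are not sufficient for its conclusion, so they have to be supplemented. We add Assumption 3 below. It is automatic in the high-dimensional regime $n=o(p^2)$ when the scatter matrix is scaled as usual.

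Section 2 states the theorem and compares its hypotheses with those of [1]. Section 3 gives the counterexamples, and Section 4 concludes. The proof is in the Appendix and does not depend on Section 3.

## 2 Weighted-sign Projection Tests

### 2.1 The Optimal Direction and Weight

Let the $\mathbf X_i$ be i.i.d. with an elliptical density, center $\boldsymbol\mu$ and scatter matrix $\boldsymbol\Sigma$. Choose $\boldsymbol\Gamma$ with $\boldsymbol\Gamma^\top\boldsymbol\Gamma=\boldsymbol\Sigma^{-1}$. Then

$$\boldsymbol\Gamma\mathbf X_i=R_i\mathbf u_i+\boldsymbol\theta,\qquad \boldsymbol\theta=\boldsymbol\Gamma\boldsymbol\mu,$$

where $\mathbf u_i$ is uniform on the unit sphere and independent of the radius $R_i>0$. In [1], $R_i$ is written $\|\boldsymbol\varepsilon_i\|$. We drop the index $i$ for a generic observation and put

$$r_i=\|\boldsymbol\Gamma\mathbf X_i\|,\qquad t=\|\boldsymbol\theta\|,\qquad J=E(R^{-2}).$$

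For a positive weight function $K$, the weighted signs are $\mathbf V_i=K(r_i)\boldsymbol\Gamma\mathbf X_i/r_i$, with average $\bar{\mathbf V}$. For a nonrandom $p\times k$ matrix $\mathbf D$ of rank $k$, the statistic of [1] is

$$Q_{\mathbf D}=\frac{np\,\|\mathbf P\bar{\mathbf V}\|^2}{E\{K^2(R)\}},\qquad \mathbf P=(\mathbf D^\top\mathbf D)^{-1/2}\mathbf D^\top .$$

The rows of $\mathbf P$ are orthonormal. The matrix $\mathbf D$ may be tailored to the alternative, and it is held fixed when the size of the test is computed.

Throughout, $p\to\infty$ as $n\to\infty$, and $k=o(p)$. The local alternative of [1] is

$$H_{1n}:\quad b:=(npJ)^{1/2}\,t=O(1).$$

We use the following assumptions.

**Assumption 1** $E\{K^4(R)\}=O([E\{K^2(R)\}]^2)$. The same holds for the weight $1/x$, that is, $E(R^{-4})=O(J^2)$.

**Assumption 2** There are constants $M>0$ and $x_0\ge0$ such that

$$|\log K(y)-\log K(x)|\le M\{|y-x|+|\log(y/x)|\}\quad\text{for all }x,y>x_0 .$$

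**Assumption 3** (a) $knt^2=o(p)$; (b) $n\Pr(R\le 2x_0)\to0$.

Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile. Define

$$\beta(\alpha,b)=\Phi(b-z_{\alpha/2})+\Phi(-b-z_{\alpha/2}).$$

**Theorem 2.1** *Let $0<\alpha<1$, and let $\boldsymbol\mu\neq\mathbf 0$ satisfy $H_{1n}$.*

(i) *Suppose that Assumptions 1–3 hold. For any critical values $c_n$ with $\limsup\Pr_{\mathbf 0}(Q_{\mathbf D}>c_n)\le\alpha$,*

$$\Pr\nolimits_{\boldsymbol\mu}(Q_{\mathbf D}>c_n)\le\beta(\alpha,b)+o(1).$$

(ii) *Suppose only that $E(R^{-4})=O(J^2)$. Take $K(x)=1/x$, $k=1$ and $\mathbf D=E_{\boldsymbol\mu}(\mathbf V)$. Then $\mathbf D$ is a positive multiple of $\boldsymbol\theta$ for $p\ge4$. The test that rejects when $Q_{\mathbf D}>z_{\alpha/2}^2$ has size $\alpha+o(1)$ and power $\beta(\alpha,b)+o(1)$.*

Thus the best asymptotic power is attained at $k=1$, $\mathbf D=E(\mathbf V)$ and $K(x)=1/x$. This is the conclusion of [1, Theorem 2.1].

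### 2.2 Comparison with the Original Hypotheses

Assumption 1 is the moment condition of [1, Theorem 2.1] at $\boldsymbol\mu=\mathbf 0$, with convergence weakened to boundedness. It is imposed on both weights being compared. The proof in [1] uses both bounds, together with the stronger bound $E(R^{-8})=O(J^4)$. We need no eighth moment.

The smoothness condition in [1] is $|K(x+s)-K(x)|\le MsK(x)$ for $s>0$ and large $x$. We take the threshold $x_0$ to be independent of $s$, since [1] applies the condition with random increments. Dividing $[x,y]$ into ever finer equal pieces gives $|\log K(y)-\log K(x)|\le M|y-x|$, so our Assumption 2 is weaker. It holds with $x_0=0$ for $x^a$, $e^x$, $\log(1+x)$ and $x/(1+x)$.

Assumption 3(a) concerns the scale of $\boldsymbol\Sigma$, which the model does not identify. It follows from $H_{1n}$ whenever $pJ$ is bounded away from zero, because then $nt^2=O(1)$. This covers $\boldsymbol\Sigma=\operatorname{cov}(\mathbf X)$, by Jensen's inequality. It also covers the usual scatter matrices of normal and multivariate Student laws, for which $J=1/(p-2)$. Every elliptical law with $J<\infty$ can be parametrized so that $J=1/p$.

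Assumption 3(b) says that the sample radii lie where $K$ is assumed to be smooth. It is vacuous if $x_0=0$. For general $x_0$, Markov's inequality and Assumption 1 give

$$n\Pr(R\le2x_0)\le16x_0^4\,nE(R^{-4})=O(nJ^2).$$

Hence **if $J\asymp1/p$ and $n=o(p^2)$, Assumption 3 adds nothing to the other hypotheses.** For weights with $x_0=0$, the restriction $n=o(p^2)$ is unnecessary.

**Remark 2.2** The normalizer $E\{K^2(r)\}$ in [1] could also be read as an expectation under $\boldsymbol\mu$. For fixed $k$ this makes no difference, provided the fourth-moment ratio is bounded under $\boldsymbol\mu$ as well. By Chebyshev's inequality, the sample means of $K^2(r_i)$ and $K^2(R_i)$ are ratio-consistent for their expectations. Step 1 of the Appendix gives $\max_i|K(r_i)/K(R_i)-1|=o_p(1)$. The ratio of the two normalizers therefore tends to one.

## 3 Counterexamples without Assumption 3

The proof in [1] treats $K(r_i)\mathbf u_i$ as asymptotically centered. Under the alternative, however, $r_i$ depends on $\mathbf u_i$. The resulting drift need not be negligible if either part of Assumption 3 fails.

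Both examples below satisfy every printed hypothesis of [1, Theorem 2.1], with fourth-moment ratios tending to one under the null and the alternative. They also satisfy our Assumptions 1 and 2, and have $t\to0$, $b\to1$ and $R\to\infty$ in probability. By Theorem 2.1(ii), the inverse norm test has limiting power $\beta(\alpha,1)$ in both.

Take $\boldsymbol\theta=t\mathbf e$ and $\mathbf D=\mathbf e$ for a unit vector $\mathbf e$, and let $w=\mathbf e^\top\mathbf u$. Then $E(pw^2)=1$ and $E(p^2w^4)\le3$, so $E|w|\asymp p^{-1/2}$. The weights below take values in $[1,3]$, and Lyapunov's theorem gives

$$\Big[\frac{p}{nE\{K^2(R)\}}\Big]^{1/2}\sum_{i=1}^nK(R_i)w_i\xrightarrow{d}N(0,1). \tag{3.1}$$

In particular, rejecting for $Q_{\mathbf e}>z_{\alpha/2}^2$ has asymptotic size $\alpha$.

**Example 3.1** (only (a) fails) Let $n=p^3$, $t=2\pi/p$ and $K(x)=2+\sin x$. Let $R$ be uniform on $[2\pi p,\,2\pi p+1/p]$. Here $nt^2=4\pi^2p$, which is the boundary case of (a).

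Put $h(x)=K(x)/x$. Uniformly for $x$ between $R$ and $r$,

$$h(x)=(\pi p)^{-1}\{1+O(1/p)\},\qquad Rh'(x)=1+O(1/p).$$

Also $r-R=tw+O(t/p^2)$. The mean value theorem yields

$$\mathbf e^\top\mathbf V=h(r)(Rw+t)=K(R)w+t\{w^2+(\pi p)^{-1}\}\{1+O(1/p)\}.$$

Since $E\{K^2(R)\}\to4$, (3.1) and Chebyshev's inequality give $Q_{\mathbf e}\xrightarrow{d}\chi_1^2((1+\pi)^2)$. The limiting power is $\beta(\alpha,1+\pi)>\beta(\alpha,1)$.

**Example 3.2** (only (b) fails) Let $n=p^{12}$, $t=p^{-6}$ and $K(x)=2-I(x\le1)$. Let $R$ be uniform on $[1,1+t^2]$ with probability $p^{-5}$, and uniform on $[\sqrt p,\sqrt p+1]$ otherwise. Then $E(R^{-j})\sim p^{-j/2}$ for $1\le j\le8$, and $nt^2=1$.

From $r^2=R^2+2Rtw+t^2$ we obtain, for large $p$,

$$\{R\le1+t^2,\ w\le-2t\}\subset\{r\le1\}\subset\{R\le1+t^2,\ w<0\}.$$

Since $(Rw+t)/r=w+O(t)$ uniformly,

$$E(\mathbf e^\top\mathbf V)=-E\{wI(r\le1)\}+O(t)=\tfrac12p^{-5}E|w|+O(t)\asymp p^{-11/2}.$$

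Thus $\sqrt{np}\,\mathbf e^\top\bar{\mathbf V}$ has mean of order $p$ and bounded variance. The power tends to $1>\beta(\alpha,1)$.

## 4 Concluding Remarks

Under Assumptions 1–3, a local shift moves the radii so little that the weights can be evaluated at the unshifted radii. What remains is a spherical vector plus an almost constant shift, and the optimization becomes a Gaussian testing problem.

We have treated the main theorem of [1], in which the scatter matrix and the direction are known. Its results on estimated directions, independent component models and two samples are not addressed here.

## Appendix

We prove one lemma and then Theorem 2.1. The notation $o_p$ and $O_p$ refers to orders in probability. Define

$$\mathbf m=\sqrt{np}\;\frac{E\{K(R)/R\}}{[E\{K^2(R)\}]^{1/2}}\;\mathbf P\boldsymbol\theta .$$

The Cauchy–Schwarz inequality and $\|\mathbf P\boldsymbol\theta\|\le t$ give

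$$\|\mathbf m\|\le b,\quad\text{with equality if }K(x)=1/x\text{ and }\mathbf D\text{ is a nonzero multiple of }\boldsymbol\theta. \tag{A.1}$$

**Lemma A.1** *Suppose that $H_{1n}$ and Assumptions 1–3 hold, with $\boldsymbol\mu=\mathbf 0$ allowed. There is a random variable $\tau=1+o_p(1)$, whose law does not depend on $\boldsymbol\mu$, such that*

$$\sup_c\big|\Pr\nolimits_{\boldsymbol\mu}(Q_{\mathbf D}>c)-\Pr(\tau^2\|\mathbf G+\mathbf m\|^2>c)\big|\to0,$$

*where $\mathbf G\sim N_k(\mathbf 0,\mathbf I_k)$ is independent of $\tau$.*

*Proof* Multiplying $K$ by a positive constant changes nothing, so let $E\{K^2(R)\}=1$. Put

$$\boldsymbol\xi_i=\sqrt{p/n}\,K(R_i)\,\mathbf P(\mathbf u_i+\boldsymbol\theta/R_i),\qquad 1+\eta_i=\frac{K(r_i)/r_i}{K(R_i)/R_i}.$$

Then we have the exact identity

$$Q_{\mathbf D}^{1/2}=\Big\|\sum_i(1+\eta_i)\boldsymbol\xi_i\Big\|.$$

By the Cauchy–Schwarz inequality and Assumption 1,

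$$v:=pt^2E\{K^2(R)/R^2\}=O(pt^2J)=O(1/n).$$

*Step 1: the $\eta_i$ can be dropped.* We have $r_i^2-R_i^2=2R_i\boldsymbol\theta^\top\mathbf u_i+t^2$ and $|r_i-R_i|\le t$. Therefore

$$\Delta_i:=|r_i-R_i|+|r_i/R_i-1|\le2|\boldsymbol\theta^\top\mathbf u_i|+t^2/R_i+t/R_i .$$

Since $E(\boldsymbol\theta^\top\mathbf u)^2=t^2/p$, Assumption 3(a) and $k=o(p)$ give

$$E\sum_i\Delta_i^2\le\frac{12nt^2+3b^2(t^2+1)}{p}=o(1/k).$$

Together with Assumption 3(b), this shows that with probability tending to one, $\Delta_i\le1/2$ and $R_i>2x_0$ for every $i$. On that event $r_i>x_0$, and Assumption 2 yields $|\log(1+\eta_i)|\le2(M+1)\Delta_i$. Hence $\sum_i\eta_i^2=o_p(1/k)$. As $E\sum_i\|\boldsymbol\xi_i\|^2\le k+v$,

$$\Big\|\sum_i\eta_i\boldsymbol\xi_i\Big\|^2\le\sum_i\eta_i^2\,\sum_i\|\boldsymbol\xi_i\|^2=o_p(1).$$

*Step 2: the remaining sum is nearly Gaussian.* Let $\mathbf S=n^{-1/2}\sum_iK(R_i)\mathbf u_i$ and $\tau=\|\mathbf S\|$. Neither involves $\boldsymbol\mu$. We have

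$$\sum_i\boldsymbol\xi_i=\sqrt p\,\mathbf P\mathbf S+\sqrt{p/n}\sum_i\frac{K(R_i)}{R_i}\,\mathbf P\boldsymbol\theta .$$

The last term has mean $\mathbf m$ and total variance at most $v$, so it equals $\mathbf m+o_p(1)$. Next,

$$\tau^2=\frac1n\sum_iK^2(R_i)+\frac2n\sum_{i<j}K(R_i)K(R_j)\mathbf u_i^\top\mathbf u_j .$$

The summands are uncorrelated, so $\tau^2$ has mean $1$ and variance at most $E\{K^4(R)\}/n+2/p\to0$. Thus $\tau=1+o_p(1)$.

The law of $\mathbf S$ is rotation invariant. On an enlarged probability space we may therefore write $\mathbf S=\tau\mathbf Z/\|\mathbf Z\|$, with $\mathbf Z\sim N_p(\mathbf 0,\mathbf I_p)$ independent of $\tau$. Set $\mathbf G=\mathbf P\mathbf Z$. Since $\sqrt p/\|\mathbf Z\|=1+O_p(p^{-1/2})$ and $\|\mathbf G\|=O_p(\sqrt k)$, we get $\sqrt p\,\mathbf P\mathbf S=\tau\mathbf G+o_p(1)$. As $\mathbf m$ is bounded, it follows that

$$Q_{\mathbf D}^{1/2}=\tau\|\mathbf G+\mathbf m\|+o_p(1). \tag{A.2}$$

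Finally, the law of $\|\mathbf G+\mathbf m\|$ is a Poisson mixture of central chi laws. Their densities have a common bound $C$, by Stirling's formula at the mode. So $\tau\|\mathbf G+\mathbf m\|$ falls in any interval of length $\epsilon$ with probability at most $2C\epsilon+\Pr(\tau<1/2)$. The $o_p(1)$ term in (A.2) thus changes the distribution function by $o(1)$, uniformly. □

*Proof of Theorem 2.1* (i) By (A.1), one extra coordinate extends $\mathbf m$ to a vector $\boldsymbol\nu\in\mathbb R^{k+1}$ of length exactly $b$. For a single observation $\mathbf y\in\mathbb R^{k+1}$, consider testing

$$N(\mathbf 0,\mathbf I)\ \longleftrightarrow\ \tfrac12N(\boldsymbol\nu,\mathbf I)+\tfrac12N(-\boldsymbol\nu,\mathbf I).$$

The likelihood ratio is $e^{-b^2/2}\cosh(\boldsymbol\nu^\top\mathbf y)$. By the Neyman–Pearson lemma, the most powerful test of level $\alpha'$ rejects when $|\boldsymbol\nu^\top\mathbf y|>bz_{\alpha'/2}$, and its power is $\beta(\alpha',b)$.

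Compare it with the randomized test

$$\phi(\mathbf y)=\Pr\{\tau^2(y_1^2+\dots+y_k^2)>c_n\},$$

where the probability is over $\tau$. This test is even in $\mathbf y$. By Lemma A.1, its size is $\Pr_{\mathbf 0}(Q_{\mathbf D}>c_n)+o(1)$ and its power is $\Pr_{\boldsymbol\mu}(Q_{\mathbf D}>c_n)+o(1)$. Hence, for every $\alpha'\in(\alpha,1)$,

$$\Pr\nolimits_{\boldsymbol\mu}(Q_{\mathbf D}>c_n)\le\beta(\alpha',b)+o(1).$$

As $\alpha'\downarrow\alpha$, $\beta(\alpha',b)\to\beta(\alpha,b)$ uniformly in $b$. This proves (i).

(ii) Now $\mathbf V=(R\mathbf u+\boldsymbol\theta)/r^2$. Given $R$, the variable $r$ has the law of $\|R\mathbf e+t\mathbf u\|$ for a fixed unit vector $\mathbf e$. For $p\ge4$ the function $\|\mathbf y\|^{-2}$ is superharmonic on $\mathbb R^p$, so its mean over a sphere is at most its value at the center. Thus $E(r^{-2}\mid R)\le R^{-2}$. It follows that $E(\mathbf V)$ exists and

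$$2\boldsymbol\theta^\top E(\mathbf V)=E(1-R^2/r^2)+t^2E(r^{-2})>0 .$$

Every orthogonal map fixing $\boldsymbol\theta$ also fixes $E(\mathbf V)$. So $E(\mathbf V)$ is a positive multiple of $\boldsymbol\theta$, and $\|\mathbf m\|=b$ by (A.1).

For this weight, rescaling $\boldsymbol\Sigma$ changes none of $Q_{\mathbf D}$, $b$ and $E(R^{-4})/J^2$. We may therefore take $J=1/p$. Then $nt^2=b^2$, and Assumptions 1–3 hold with $k=1$ and $x_0=0$. Lemma A.1 and $\tau=1+o_p(1)$ give

$$\Pr\nolimits_{\boldsymbol\mu}(Q_{\mathbf D}>z_{\alpha/2}^2)=\Pr\{|N(b,1)|>z_{\alpha/2}\}+o(1)=\beta(\alpha,b)+o(1).$$

The same lemma at $\boldsymbol\mu=\mathbf 0$ gives size $\alpha+o(1)$. □

## References

[1] Chen, H., Zou, C. L., Li, R. Z.: Projection-based high-dimensional sign test. *Acta Math. Sin. (Engl. Ser.)*, **38**, 683–708 (2022)

[2] Das Gupta, S., Perlman, M. D.: Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test. *J. Amer. Statist. Assoc.*, **69**, 174–180 (1974)

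[3] Diaconis, P., Freedman, D.: A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, **23**, 397–423 (1987)

[4] Feng, L.: Optimal sign test for high dimensional location parameters. arXiv:1506.08467 (2015)

[5] Feng, L.: High-Dimensional Data Analysis for Elliptically Symmetric Distributions. arXiv:2604.13944 (2026)

[6] Feng, L., Liu, B., Ma, Y.: An inverse norm sign test of location parameter for high-dimensional data. *J. Bus. Econom. Statist.*, **39**, 807–815 (2021)

[7] Ghosh, B. K.: Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. *J. R. Stat. Soc. Ser. B*, **35**, 480–492 (1973)

[8] Huang, Y.: Projection Test for High-dimensional Mean Vectors with Optimal Direction, Ph.D. thesis, Pennsylvania State University, 2015

[9] Li, R., Huang, Y., Wang, L., et al.: Projection Test for High-dimensional Mean Vectors with Optimal Direction, Manuscript (2015), as cited in [1]

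[10] Liu, W., Yu, X., Zhong, W., Li, R.: Projection test for mean vector in high dimensions. *J. Amer. Statist. Assoc.*, **119**, 744–756 (2024)

[11] Wang, L., Peng, B., Li, R.: A high-dimensional nonparametric multivariate test for mean vector. *J. Amer. Statist. Assoc.*, **110**, 1658–1669 (2015)
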